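# Inference about predictive ability when there are many endogenous predictors

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask how many predictors can be instrumented before out-of-sample evaluation of a linear model breaks down. For the exactly identified instrumental variables estimator there is a sharp threshold. It is governed by an index $\tau$, which under homoskedasticity is the trace of the inverse concentration matrix. If $\tau<1$, the excess mean squared prediction error is a geometric series whose first term is the known many-predictor bias. If $\tau\ge1$, it diverges, although the instruments may be strong in every direction. These results allow non-normal, heteroskedastic errors. Under normality we give a t-test that is valid below the threshold and find the limit distributions at and above it. Above the threshold no procedure estimates population predictive ability uniformly consistently.

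## 1 Introduction

Tests of predictive ability must account for the noise in estimated coefficients. West (1996) showed that this noise may add variance to an average prediction criterion. Anatolyev (2007) let the number of predictors $m$ grow with the regression sample size $R$ and found that it may also add bias. An unusual feature of his setting is that many predictors may be endogenous, with exactly as many instruments as predictors. The estimator then inverts a large *non-symmetric* random matrix $Z'X$. His conditions, $m^2/R\to0$ or $m^3/R\to0$ with uniformly relevant instruments, allow this matrix to be replaced by its mean.

We ask what happens when that replacement is no longer harmless. Least squares forecasts deteriorate gradually until $m$ reaches $R$. Instrumental variables (IV) forecasts turn out to explode earlier, at a point that can be located exactly.

The answer is simplest for i.i.d. normal instruments and homoskedastic errors with variance $\sigma^2$. Let $\rho_1,\dots,\rho_m$ be the canonical correlations between predictors and instruments, and put
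$$\theta=\lim\frac1R\sum_{i=1}^m\rho_i^{-2}.$$
Anatolyev's bias formula, evaluated for squared loss, gives a mean squared prediction error (MSPE) of $\sigma^2(1+\theta)$. We show that the limit is $\sigma^2/(1-\theta)$ when $\theta<1$ and is infinite otherwise. For example, if all canonical correlations equal $\frac12$, forecasts explode at $m=R/4$. With normal errors the MSPE is of order $\sqrt m$ at the threshold and of order $m$ above it, and it remains random in the limit. The threshold also limits what any procedure can learn about $\sigma^2$.

For least squares the factor $1/(1-m/R)$ is classical (Breiman and Freedman, 1983). High-dimensional forecast evaluation with exogenous predictors is developed in Leeb (2008) and Chen, Kelly and Malamud (2025). The many-instrument literature, e.g. Bekker (1994) and Mikusheva and Sun (2022), keeps the number of endogenous regressors fixed. Belloni, Chernozhukov, Hansen and Newey (2017) let it grow under sparsity. The closest study of our estimator is Xia, Wainwright and Newey (2024). Their error bounds contain the random factor $\|(Z'X)^{-1}E[Z'X]-I\|$ and match the classical approximation when it is small. They do not give the limit or the threshold otherwise.

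Related phenomena are known for random matrices. Geman and Hwang (1982) studied large linear systems with small i.i.d. random coefficients. Trace and spectral radius conditions like ours delimit the spectra of several non-Hermitian ensembles (Bordenave and Capitaine, 2016; Alt, Erdős and Krüger, 2018; Akemann, Byun and Kang, 2021). For a complex Gaussian matrix shifted by a multiple of the identity, Bousseyroux, Bouchaud and Potters (2024) find analogous regimes, and Fyodorov (2018) obtains related determinant-weighted laws in the real case. Our threshold theorems concern the solution of the system and need neither normality nor independence across predictors. Our limit laws allow unequal instrument strengths and endogeneity.

We use the fixed scheme, strictly exogenous instruments and serially independent errors, so in the time dimension our setting is narrower than Anatolyev's. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The vector of ones is $\iota$, and $c$ and $C$ are generic positive constants that do not depend on the dimensions.

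Section 2 gives the setup. Section 3 treats the problem below the threshold, and section 4 the problem at and above it. Section 5 applies the results to random instruments. Proofs are in the appendices.

## 2 Setup and asymptotic framework

The model is
$$y_t=x_t'\beta+u_t,\qquad x_t=\Pi'z_t+v_t,\qquad t=1,\dots,R+P,$$
where $x_t$ and $z_t$ are $m\times1$ and $\Pi$ is invertible. Exogenous predictors have zero entries in $v_t$. The instruments are non-random, or are conditioned upon. The first $R$ observations are stacked in $y,X,Z,u$, and $Z$ has full column rank. A subscript $o$ refers to the $P$ observations of the prediction sample. Define
$$\hat\beta=(Z'X)^{-1}Z'y,\qquad \hat u=y_o-X_o\hat\beta,\qquad \overline{\hat u^2}=\hat u'\hat u/P,\qquad H=X_o(Z'X)^{-1}Z'.$$
Norms of objects involving a non-existent inverse are set to infinity. Population predictive ability is measured by $\bar\sigma^2=E[u_o'u_o]/P$.

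**Assumption 1** *The vectors $\varepsilon_t=(u_t,v_t')'$ are independent, with zero means and variance matrices $\Omega_t$. For some $q\ge4$ and some positive semidefinite $\Omega$ whose upper left element $\sigma^2>0$ is fixed,*

*(i) $c\,\Omega\le\Omega_t\le\Omega$,*

*(ii) $E|g'\varepsilon_t|^q\le C(g'\Omega g)^{q/2}$ for all vectors $g$.*

Homoskedasticity means $\Omega_t=\Omega$. Let $\Sigma_t$ and $\Sigma$ be the $v$-blocks of $\Omega_t$ and $\Omega$, and let $\varsigma=(E[u_1^2],\dots,E[u_R^2])'$. With $r_s=(Z'Z\Pi)^{-1}z_s$, define an $R\times R$ matrix $K$ and an $R$-vector $k$ by
$$K_{ts}=r_s'\Sigma_tr_s,\qquad k_s=r_s'\,E[X_o'X_o/P]\,r_s .$$
To first order, a unit disturbance in observation $s$ moves $\hat\beta$ by $r_s$. This adds $k_s$ to the MSPE. It also adds noise of variance $K_{ts}$ to observation $t$, which moves $\hat\beta$ again. We call the spectral radius $\tau_R$ of $K$ the *amplification index*.

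Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of the inverse concentration matrix $\Sigma(\Pi'Z'Z\Pi)^{-1}$. Under homoskedasticity all rows of $K$ are equal, and
$$\tau_R=\sum_{i=1}^m\lambda_i .$$
Finally, let $h_1\ge\dots\ge h_m$ be the eigenvalues of $P^{-1}Z_o'Z_o(Z'Z)^{-1}$. Their sum is the average out-of-sample leverage.

**Assumption 2** *As $R\to\infty$ and $P\to\infty$,*
$$\tau_R\to\tau<\infty,\qquad \sum_i h_i\to h<\infty,\qquad (\lambda_1+h_1)R^{4/q}\to0 .$$

The last condition makes the smallest eigenvalue of the concentration matrix diverge, so no direction is weakly identified in the usual sense. If $\lambda_1+h_1=O(1/R)$, any $q>4$ suffices. There is no restriction on $P/R$. Distributional results use one more assumption.

**Assumption 3** *$\varepsilon_t\sim\mathcal N(0,\Omega)$, $var[u_t|v_t]\ge c$, $m\to\infty$, $\tau>0$, and $\lambda_1+h_1\le C/m$.*

## 3 Problem with index below one

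**Theorem 1** *Under assumptions 1 and 2 with $\tau<1$,*
$$\overline{\hat u^2}=\bar\sigma^2+k'(I-K)^{-1}\varsigma+o_p(1).$$
*Under homoskedasticity,*
$$\overline{\hat u^2}\xrightarrow{p}\sigma^2\,\frac{1+h}{1-\tau}.$$

The excess loss is $k'\varsigma+k'K\varsigma+k'K^2\varsigma+\cdots$. In Anatolyev's notation the first term is $\operatorname{tr}(Q_{\partial^2f}\Sigma_\beta)/2R$, which is his bias. The correlation between $u_t$ and $v_t$ does not appear in the limit.

Under homoskedasticity the appropriate correction is multiplicative.

**Theorem 2** *Under assumptions 1 and 2 with $\tau<1$ and homoskedasticity,*
$$\frac{\|H\|_F^2}{P}\xrightarrow{p}\frac{\tau+h}{1-\tau},\qquad \hat\sigma^2\equiv\frac{\hat u'\hat u}{P+\|H\|_F^2}\xrightarrow{p}\sigma^2 .$$
*If also $R^{4/q}/(R-m)\to0$, the regression sample alone suffices:*
$$\frac{\|y-X\hat\beta\|^2}{\|I-X(Z'X)^{-1}Z'\|_F^2}\xrightarrow{p}\sigma^2 .$$

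To test $H_0:\sigma^2=\sigma_0^2$, consider
$$t=\frac{\hat u'\hat u-\sigma_0^2\left(P+\|H\|_F^2\right)}{\sqrt{2\hat\sigma^4P+4\hat\sigma^2\|H'\hat u\|^2-2\hat\sigma^4\|H'H\|_F^2}} .$$

**Theorem 3** *Under assumptions 1–3 with $\tau<1$, $t\xrightarrow{d}\mathcal N(0,1)$ if $\sigma^2=\sigma_0^2$, and $|t|\xrightarrow{p}\infty$ otherwise.*

**Remark.** The numerator contains a sample analog of Anatolyev's bias correction with the null imposed. This analog automatically sums the whole series. The second term under the root is West's variance correction. The third term is absent from both theories. It is needed because the estimated expected score is itself a noisy $m$-vector.

## 4 Problem with index at or above one

**Theorem 4** *Under assumptions 1 and 2 with $\tau\ge1$, $\|H\|_F^2/P\xrightarrow{p}\infty$. If the conditional densities of $u_t$ given $v_t$ are bounded by $C$, then also $\overline{\hat u^2}\xrightarrow{p}\infty$.*

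Thus $\|H\|_F^2/P$, which does not involve the dependent variable, is an observable warning signal. Under normality the explosion can be described exactly. Put $\delta_R=(\sum_i\lambda_i^2)^{1/2}$, which is of exact order $m^{-1/2}$ under assumption 3.

**Theorem 5** *Let assumptions 1–3 hold, and let $\mathcal Z\sim\mathcal N(0,1)$.*

*(a) If $(1-\tau_R)/\delta_R\to\kappa\in\mathbb R$, then*
$$\delta_R\,\overline{\hat u^2}\xrightarrow{d}\frac{\sigma^2(1+h)}{\mathcal X_\kappa}.$$
*Here $\mathcal X_\kappa$ has density on $x>0$ proportional to*
$$e^{-(x-\kappa)^2/4}\int_0^\infty E\left|1+\frac{\mathcal Z}{\sqrt{xy}}\right|(y+e_\kappa)\,e^{-(y-\kappa)^2/4}\,dy,\qquad e_\kappa=E[\mathcal Z-\kappa\,|\,\mathcal Z>\kappa].$$

*(b) If $\tau>1$, there are constants $c_R$ of exact order $m$, given in (9), such that*
$$\overline{\hat u^2}/c_R\xrightarrow{d}1/\chi^2_{(1)} .$$

The randomness comes from $\hat\beta$, so a longer prediction sample does not reduce it. One might hope to recover $\sigma^2$ with a different estimator. In the worst case this is impossible.

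**Theorem 6** *Let $m\to\infty$, let $Z$ be any sequence of full-rank instrument matrices, and fix $\tau>1$ and $b>0$. There are two sequences of priors on homoskedastic normal models, all having $\tau_R\to\tau$ and $\lambda_1=m^{-1/3}$, such that*

*(i) $\sigma^2=1$ under the first prior and $\sigma^2=1+b^2$ under the second,*

*(ii) the total variation distance between the two marginal distributions of $(y,X)$ tends to zero.*

Hence no test based on this sample has worst-case power asymptotically above its size, however large $b$ is. Together with Theorem 2, this makes $\tau=1$ the boundary for learning $\sigma^2$ from a given sample. For procedures that also use the prediction sample, the theorem applies with the index computed from all $R+P$ observations.

## 5 Application

Let the instruments be i.i.d. centered normal and independent of the errors. Let the errors be homoskedastic and satisfy assumption 1. Suppose that
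$$m/R\to\mu<1,\qquad P\ge m,\qquad R^{-1}\sum_i\rho_i^{-2}\to\theta,\qquad R^{1-4/q}\min_i\rho_i^2\to\infty .$$

Normalize $var[z_t]=I$. The eigenvalues of $\Sigma(\Pi'\Pi)^{-1}$ are $\rho_i^{-2}-1$, and $1/g'(Z'Z)^{-1}g\sim\chi^2_{(R-m+1)}$ for every unit vector $g$. Also $\|(Z'Z)^{-1}\|=O_p(1/R)$ and $\|Z_o'Z_o/P\|=O_p(1)$. So assumption 2 holds in probability, which suffices by passing to subsequences, with
$$\tau=\frac{\theta-\mu}{1-\mu},\qquad h=\frac{\mu}{1-\mu}.$$
Therefore $\tau<1$ exactly when $\theta<1$, and then
$$\overline{\hat u^2}\xrightarrow{p}\frac{\sigma^2}{1-\theta}.$$
In effect, a predictor instrumented with canonical correlation $\rho$ uses up $\rho^{-2}$ observations. The table evaluates the formulas when all $\rho_i=\frac12$.

| $m/R$ | $\theta$ | first-order value $1+\theta$ | limit of MSPE$/\sigma^2$ |
|---|---|---|---|
| 0.05 | 0.2 | 1.2 | 1.25 |
| 0.125 | 0.5 | 1.5 | 2 |
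| 0.2 | 0.8 | 1.8 | 5 |
| 0.25 | 1 | 2 | $\infty$ |

## Conclusion

With many endogenous predictors, the feasibility of forecast evaluation is determined by the sum of the reciprocal concentration eigenvalues, or by a spectral radius under heteroskedasticity. It can fail even when the smallest eigenvalue diverges. We have established the test and the limit laws only under normality. Their extension to other distributions remains open, as do predetermined instruments, serially correlated errors and overidentification.

## A Appendix: auxiliary results

Factor $\Omega=(a,J)'(a,J)$, where $(a,J)$ has full row rank and $\|a\|=\sigma$. Then $u_t=a'\xi_t$ and $v_t=J'\xi_t$, where the $\xi_t$ are independent and centered, and $S_t=var[\xi_t]$ satisfies $cI\le S_t\le I$. By Minkowski's inequality, $E\|\xi_t'M\|^q\le C\|M\|_F^q$ for every non-random matrix $M$.

Stack the $\xi_t'$ in $\Xi$ and $\Xi_o$, and let $S_o$ be the average of $S_t$ over the prediction sample. Denote
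$$B=J(Z'Z\Pi)^{-1}Z',\qquad L=P^{-1/2}Z_o(Z'Z)^{-1}Z',\qquad G=(I+B\Xi)^{-1}.$$
Lower-case letters denote columns. We have $K_{ts}=b_s'S_tb_s$ and $k_s=b_s'S_ob_s+\|l_s\|^2$. The row sums of $K$ give $c\|B\|_F^2\le\tau_R\le\|B\|_F^2$.

Call a non-random matrix $D$ with $R$ columns *diffuse* if $\|D\|_F\le C$ and $\|D\|R^{2/q}\to0$. Since $\|B\|^2=\lambda_1$, $\|L\|^2=h_1$ and $\|L\|_F^2=\sum_ih_i$, both $B$ and $L$ are diffuse.

Because $X=Z\Pi+\Xi J$, the matrix $Z'X$ is invertible exactly when $G$ exists. In that case $(Z'X)^{-1}Z'=(Z'Z\Pi)^{-1}Z'(I-\Xi GB)$, and hence
$$GB=J(Z'X)^{-1}Z',\qquad H=\sqrt PL(I-\Xi GB)+\Xi_oGB,\qquad \hat u=\Xi_oGa-\sqrt PL\Xi Ga.\tag{1}$$

For non-random $M_1$ and $M_2$, the variable $\|M_1+\Xi_oM_2\|_F^2$ has mean $\|M_1\|_F^2+P\operatorname{tr}(M_2'S_oM_2)$. Its variance is at most $C(\|M_1\|_F^2\|M_2\|_F^2+P\|M_2\|_F^4)$, which is at most $C/P$ times the squared mean. Conditioning on the regression sample gives
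$$\begin{aligned}\overline{\hat u^2}&=\left(\|S_o^{1/2}Ga\|^2+\|L\Xi Ga\|^2\right)(1+o_p(1)),\\ \|H\|_F^2/P&=\left(\|S_o^{1/2}GB\|_F^2+\|L-L\Xi GB\|_F^2\right)(1+o_p(1)).\end{aligned}\tag{2}$$

The first lemma uses the orthogonal expansion of a determinant, as in Bordenave, Chafaï and García-Zelada (2022).

**Lemma 1** *Let $A$ and $B$ be any non-random matrices with $\|B\|_F^2\le\epsilon\le\frac14$. Then, for $T>0$,*
$$\Pr\{\|(I+B\Xi)^{-1}A\|_F^2>T\|A\|_F^2\}\le C\epsilon^2+32/T.$$

**Proof.** Expand $\det(I+B\Xi)=\sum_{\mathcal S}\det(\Xi_{\mathcal S}B_{\mathcal S})$ over subsets $\mathcal S$ of observations. Each term is linear in every $\xi_t$ with $t\in\mathcal S$, so the terms are orthogonal.

The second moment of a term depends only on the $S_t$ and increases in each of them. It is therefore at most its value for standard normal rows, which is $|\mathcal S|!\det(B_{\mathcal S}'B_{\mathcal S})\le|\mathcal S|!\prod_{t\in\mathcal S}\|b_t\|^2$. So the part of degree $j$ has second moment at most $\epsilon^j$. The linear part $\sum_t\xi_t'b_t$ has fourth moment at most $C\epsilon^2$. Hence $\Pr\{\det(I+B\Xi)<\frac12\}\le C\epsilon^2$.

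Next take $\|g\|^2=\frac14$ and an independent standard normal $\xi_0$. The same bound shows that
$$\det(I+B\Xi+g\xi_0')=\det(I+B\Xi)+\xi_0'\operatorname{adj}(I+B\Xi)g$$
has second moment at most 2. By homogeneity, $E\|\operatorname{adj}(I+B\Xi)A\|_F^2\le8\|A\|_F^2$. Markov's inequality completes the proof. ∎

In the next two lemmas, $A$ is a non-random matrix with $\|A\|_F\le C$ that contains the columns of $B$, and $A_*$ is any block of its columns. We allow $L$ to be any diffuse matrix, including zero. We also allow any non-random set of columns of $B$ to be replaced by zeros everywhere except in $A$. Denote
$$W=GA,\qquad W_*=GA_*,\qquad Y=L\Xi W,\qquad \nu_t=\operatorname{tr}(W_*'S_tW_*).$$

A *cutoff* is a function $\phi(W,Y)\in[0,1]$, possibly depending on $R$, that is $C$-Lipschitz in the Frobenius norm and vanishes when $\|W\|_F+\|Y\|_F>C$. Both $\phi$ and $U=\phi W_*$ are set to zero if $G$ does not exist. The next lemma is a non-Gaussian counterpart of the second-order Stein identity (see Bellec and Zhang, 2021).

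**Lemma 2** *For any cutoff and any non-random $D$,*

*(a) if $D$ is diffuse, then $E\|D\Xi U\|_F^2-\sum_t\|d_t\|^2E[\phi^2\nu_t]\to0$,*

*(b) if $\|D\|_FR^{2/q}\to0$, then $E[(\operatorname{tr}D\Xi U)^2]\to0$.*

**Proof.** *Step 1: the effect of one observation.* A superscript $t$ indicates that $\xi_t$ is replaced by an independent copy $\xi_t^*$. For any two values of this row at which the inverse exists,
$$G^t-G=-Gb_t(\xi_t^*-\xi_t)'G^t.$$
Thus the line through $Gb_t$ does not depend on row $t$. Let $p$ be a unit vector on this line, with $p=0$ if $b_t=0$. Then $W^\perp=(I-pp')W$ does not depend on row $t$ either. With $0/0=0$, put
$$\zeta_t=1+\sum_{\xi\in\{\xi_t,\xi_t^*\}}\left(|\xi'p|+\frac{\|\xi'W^\perp\|}{\|W^\perp\|_F}\right).$$
Then $E\zeta_t^q\le C$. For $\xi\in\{\xi_t,\xi_t^*,\xi_t^*-\xi_t\}$ we have
$$|\xi'Gb_t|\le\zeta_t\|Gb_t\|,\qquad\|\xi'W\|\le\zeta_t\|W\|_F,\qquad\|\xi'W^t\|\le\zeta_t\|W^t\|_F .$$

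Let $f_t^2=\|Gb_t\|^2+\|l_t-L\Xi Gb_t\|^2$. On $\{\phi\ne0\}$ we have $\sum_tf_t^2\le C$. We claim that on this event
$$\|U^t-U\|_F\le C\zeta_tf_t,\qquad\|\xi'(U^t-U)\|\le C\zeta_t^2f_t\quad\text{for }\xi\in\{\xi_t,\xi_t^*\}.\tag{3}$$
If $\zeta_tf_t>\frac12$, this holds because the left sides are at most $C$ and $C\zeta_t$. Otherwise $G^t$ exists, and the Sherman–Morrison formula gives
$$W^t-W=-Gb_t\psi',\qquad Y^t-Y=(l_t-L\Xi Gb_t)\psi',\qquad\psi'=\frac{(\xi_t^*-\xi_t)'W}{1+(\xi_t^*-\xi_t)'Gb_t}.$$
Here $\|\psi\|\le C\zeta_t$, so $|\phi^t-\phi|\le C\zeta_tf_t$. Now (3) follows from $U^t-U=(\phi^t-\phi)W_*+\phi^t(W_*^t-W_*)$.

By exchangeability, the event $\{\phi^t\neq0\}$ contributes the same bound in expectation. Outside the two events $U^t=U=0$. Let $U_t$ be the expectation of $U$ over $\xi_t$ alone, and let $\epsilon_t^2=E\|U-U_t\|_F^2$. For $j\le q$ we have $E\max_t\zeta_t^j\le CR^{j/q}$. Summing (3) over $t$ and using Jensen's inequality gives
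$$\sum_t\epsilon_t^2\le CR^{2/q},\qquad\sum_tE\|\xi_t'(U-U_t)\|^2\le CR^{4/q}.\tag{4}$$

*Step 2: approximate orthogonality.* Write
$$D\Xi U=\sum_td_t\xi_t'U_t+\sum_td_t\xi_t'(U-U_t).$$
By (4), the second sum has mean squared Frobenius norm at most $C\|D\|^2R^{4/q}$. In case (b), its trace has mean square at most $C\|D\|_F^2R^{4/q}$.

For $s\ne t$, let $U_{st}$ be the expectation of $U$ over both rows. As the rows are centered,
$$E[(U_t'\xi_t)(U_s'\xi_s)']=E[(U_t-U_{st})'\xi_t\,\xi_s'(U_s-U_{st})].$$
The vectors $(U_t-U_{st})'\xi_t$ and $(U_s-U_{st})'\xi_s$ have mean squared norms at most $\epsilon_s^2$ and $\epsilon_t^2$. On the diagonal, $|E\|\xi_t'U_t\|^2-E[\phi^2\nu_t]|\le\epsilon_t^2$.

So the mean squared norm of the first sum differs from $\sum_t\|d_t\|^2E[\phi^2\nu_t]$ by at most
$$\sum_{s,t}|d_s'd_t|\epsilon_s\epsilon_t\le\|D'D\|_F\sum_t\epsilon_t^2\le C\|D\|\|D\|_FR^{2/q}.$$
This proves (a). Likewise the trace $\sum_t\xi_t'U_td_t$ has mean square at most
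$$C\|D\|_F^2+\Big(\sum_t\|d_t\|\epsilon_t\Big)^2\le C\|D\|_F^2R^{2/q},$$
which proves (b). ∎

**Lemma 3** *Let $S$ be non-random with $0\le S\le CI$. For each fixed $T$, on the event $\{\|W\|_F+\|Y\|_F\le T\}$,*

*(a) $\operatorname{tr}(W_*'SW_*)=\operatorname{tr}(A_*'SA_*)+\sum_t(b_t'Sb_t)\nu_t+o_p(1)$,*

*(b) $\|L\Xi W_*\|_F^2=\sum_t\|l_t\|^2\nu_t+o_p(1)$,*

*(c) $(1-\tau_R)\operatorname{tr}(W_*'\bar SW_*)=\operatorname{tr}(A_*'\bar SA_*)+o_p(1)$ for a non-random $\bar S$ with $cI\le\bar S\le I$.*

**Proof.** Note that $W_*=A_*-B\Xi W_*$. Apply Lemma 2(a) with $D=S^{1/2}B$ or $D=L$, and Lemma 2(b) with $D=A_*'SB$. The discrepancy $\mathcal D$ in (a) or (b) then satisfies $E[\phi^2\mathcal D]\to0$ for *every* cutoff.

Now $\mathcal D$ is a function of $(W,Y)$ that is uniformly Lipschitz on bounded sets. So $\phi\min(1,\mathcal D^\pm)$ are cutoffs too, where $\mathcal D^\pm$ are the positive and negative parts. Using them shows that $\phi\mathcal D\xrightarrow{p}0$. Choose $\phi$ equal to one on the stated event.

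For (c), let $\pi\ge0$ be a left Perron vector of $K$ with $\pi'\iota=1$, and put $\bar S=\sum_t\pi_tS_t$. Then $b_s'\bar Sb_s=\tau_R\pi_s$ and $\sum_s\pi_s\nu_s=\operatorname{tr}(W_*'\bar SW_*)$. Apply (a). ∎

**Notation for the normal case.** Under assumption 3 we rescale so that $\sigma=1$. The matrix $\Xi$ is standard normal. Write the singular value decomposition
$$\tilde B=(I-aa')B=O_1\Delta^{-1}O_2',\qquad\Delta=\operatorname{diag}(s_1,\dots,s_n),$$
and put $\tilde\lambda_i=s_i^{-2}$. The $\tilde\lambda_i$ interlace the $\lambda_i$, so
$$\tilde\lambda_i\le C/m,\qquad\sum\tilde\lambda_i=\tau_R+O(m^{-1}),\qquad\sum\tilde\lambda_i^2=\delta_R^2+O(m^{-2}),\qquad cm\le n\le m .$$
Since $O_1'a=0$, the matrix $N=O_2'\Xi O_1$ and the vector $O_2'u$ are independent and standard normal.

## B Appendix: proofs related to case $\tau<1$

**Lemma 4** *Let $\tau<1$ and $A=(a,B)$. Then $\|W\|_F+\|Y\|_F=O_p(1)$.*

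**Proof.** Fix a large integer $n$. Since $\max_t\|b_t\|\to0$, for large $R$ the observations can be split into $n$ batches whose blocks satisfy $\|B_j\|_F^2\le C/n$. Let $G_j$ be $G$ with the columns of $B$ outside the first $j$ batches set to zero.

Setting columns to zero cannot increase the spectral radius of $K$. So Lemma 3(c) with $L=0$ gives a constant $C_0$, free of $n$ and $T$, such that for each fixed $T$
$$\|G_jA_*\|_F^2\le C_0\|A_*\|_F^2+o_p(1)\quad\text{on }\{\|G_jA\|_F\le T\}.\tag{5}$$

Put $T_0=1+C_0\sup_R\|A\|_F^2$ and $E_j=\{\|G_jA\|_F^2\le T_0\}$. We may take $C_0\ge1$, so $E_0$ always holds. By (5), $\|G_jB_{j+1}\|_F^2\le C/n$ on $E_j$, except with vanishing probability. Furthermore,
$$G_{j+1}=(I+G_jB_{j+1}\Xi_{j+1})^{-1}G_j,$$
and $\Xi_{j+1}$ is independent of $G_j$. Applying Lemma 1 conditionally gives
$$\Pr\{E_j,\ \|G_{j+1}A\|_F^2>TT_0\}\le C/n^2+32/T+o(1).$$

By (5) again, $\Pr\{T_0<\|G_{j+1}A\|_F^2\le TT_0\}\to0$. As $T$ is arbitrary, $\limsup\Pr(E_j\setminus E_{j+1})\le C/n^2$. Summing over $j$ gives $\limsup\Pr\{\|W\|_F^2>T_0\}\le C/n$, and $n$ is arbitrary.

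Finally, take a cutoff that depends only on $W$ and equals one on $\{\|W\|_F^2\le T_0\}$. Lemma 2(a), with $D$ equal to the original $L$, gives $\|Y\|_F=O_p(1)$. ∎

**Proof of Theorem 1.** By Lemma 4, the conclusions of Lemma 3 hold without restriction to an event. Take $A_*=a$. Then (2) and Lemma 3(a,b) give
$$\overline{\hat u^2}=\bar\sigma^2+k'\nu+o_p(1).$$

Since $c\|b_s\|^2\le K_{ts}\le\|b_s\|^2$, the elements of $K^j\iota$ are within a factor $1/c$ of each other. Their weighted average $\pi'K^j\iota$ equals $\tau_R^j$, so each is at most $\tau_R^j/c$. Hence $\bar\pi'=k'(I-K)^{-1}$ is non-negative with a bounded sum.

Lemma 3(a) with $S=\sum_t\bar\pi_tS_t$ yields $\bar\pi'\nu=\bar\pi'\varsigma+\bar\pi'K\nu+o_p(1)$. That is, $k'\nu=\bar\pi'\varsigma+o_p(1)$, as required. Under homoskedasticity $\varsigma=\sigma^2\iota$, $K\iota=\tau_R\iota$ and $k'\iota\to\tau+h$. ∎

**Proof of Theorem 2.** Now $S_t=I$. Lemma 3 with $A_*=B$ gives
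$$\|GB\|_F^2\xrightarrow{p}\frac{\tau}{1-\tau},\qquad\|L\Xi GB\|_F^2\xrightarrow{p}\frac{h\tau}{1-\tau}.$$
Lemma 2(b) with $D=L'L$ gives $\operatorname{tr}(L'L\Xi GB)\xrightarrow{p}0$. The first two claims follow from (2) and Theorem 1.

Let $M_Z=I-Z(Z'Z)^{-1}Z'$. Then
$$I-X(Z'X)^{-1}Z'=M_Z(I-\Xi GB),\qquad y-X\hat\beta=M_Z\Xi Ga.$$
Repeat the calculation with the diffuse matrix $L=M_Z/\sqrt{R-m}$. After division by $R-m$, the two squared norms converge to $1/(1-\tau)$ and $\sigma^2/(1-\tau)$. ∎

**Lemma 5** *Under assumption 3 with $\tau<1$, $\|(\Delta+N)^{-1}\|=O_p(m^{-1/2})$.*

**Proof.** Let $g$ and $g^*$ be independent standard normal vectors. Gordon's comparison inequality, in the form given by Thrampoulidis, Oymak and Hassibi (2015), states that for every $T$
$$\Pr\Big\{\min_{\|x\|=1}\|(\Delta+N)x\|<T\Big\}\le2\Pr\Big\{\min_{\|x\|=1}\big(\|\Delta x+g\|+x'g^*\big)\le T\Big\}.$$
Both $\|\Delta^{-1}g\|$ and $\|\Delta^{-1}g^*\|$ converge in probability to $\sqrt\tau$. Write $x=\Delta^{-1}(\Delta x+g)-\Delta^{-1}g$. Uniformly over unit vectors $x$,
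$$\|\Delta x+g\|\ge c\sqrt m\,(1-\sqrt\tau-o_p(1)),\qquad|x'g^*|\le(\sqrt\tau+o_p(1))\|\Delta x+g\|+O_p(1).$$
So the second minimum exceeds $c\sqrt m$ with probability approaching one. ∎

**Proof of Theorem 3.** Let $\gamma=J'a$. Tildes refer to the model with predictors $\tilde x_t=x_t-\gamma u_t$, which are independent of all the $u_s$. Its matrix $B$ is $\tilde B$. Put $\ell'=\gamma'(Z'\tilde X)^{-1}Z'$ and $\tilde u=u_o-\tilde Hu$. The Sherman–Morrison formula gives
$$\hat u=\frac{\tilde u}{1+\ell'u},\qquad H=\tilde H+\hat u\ell'.\tag{6}$$
Conditionally on the $\tilde x_t$, the vector $\tilde u$ is centered normal with variance $\Theta=I+\tilde H\tilde H'$.

*Orders of magnitude.* Let $\varrho=1+P/m$, so that $\varrho=o(P)$. Since $\tilde G\tilde B=O_1(\Delta+N)^{-1}O_2'$, Lemma 5 gives $\|\tilde G\tilde B\|=O_p(m^{-1/2})$. We also have
$$BM_Z=0,\qquad LM_Z=0,\qquad\|(I-M_Z)\Xi\|=O_p(\sqrt m),\qquad\|\Xi_o\|=O_p(\sqrt P+\sqrt m).$$
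From $\ell'=a'B(I-\Xi\tilde G\tilde B)$ and (1) it follows that $\|\ell\|^2=O_p(1/m)$ and $\|\Theta\|=O_p(\varrho)$.

By Theorem 2, $\|\tilde H\|_F^2/P$ has a positive finite limit. Moreover,
$$P+\|\tilde H\|_F^4/m\le\|\Theta\|_F^2\le\|\Theta\|\operatorname{tr}\Theta.$$
Therefore
$$V=2\|\Theta\|_F^2+4(\operatorname{tr}\Theta)^2\|\ell\|^2$$
is of exact order $P\varrho$ in probability.

By (6), $\|H\|^2=O_p(\varrho)$ and $H-\tilde H$ has rank at most one. Interlacing of singular values gives
$$\|H\|_F^2=\|\tilde H\|_F^2+O_p(\varrho),\qquad\|H'H\|_F^2=\|\tilde H'\tilde H\|_F^2+O_p(\varrho^2).$$

*Numerator.* Since $\ell'u=O_p(m^{-1/2})$,
$$\hat u'\hat u-P-\|H\|_F^2=(\tilde u'\tilde u-\operatorname{tr}\Theta)-2(\operatorname{tr}\Theta)\,\ell'u+o_p(\sqrt{P\varrho}).$$
Conditionally, the leading part is a centered linear-quadratic form in normal variables with variance $V$. Its cumulant of order $j\ge3$ is at most $C_j\|\Theta\|^{j-2}V=o_p(V^{j/2})$ in absolute value. After division by $\sqrt V$ it is therefore asymptotically standard normal.

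*Denominator.* By (6), $H'\hat u=\tilde H'\hat u+\|\hat u\|^2\ell$. Conditionally, $\|\tilde H'\tilde u\|^2$ has mean $\|\tilde H\|_F^2+\|\tilde H'\tilde H\|_F^2$ and variance $O_p(P\varrho^3)$. Also $\ell'\tilde H'\tilde u=O_p(\varrho/\sqrt m)$. Hence
$$\|H'\hat u\|^2=\|\tilde H\|_F^2+\|\tilde H'\tilde H\|_F^2+(\operatorname{tr}\Theta)^2\|\ell\|^2+o_p(P\varrho).$$
Now $\|\Theta\|_F^2=P+2\|\tilde H\|_F^2+\|\tilde H'\tilde H\|_F^2$ and $\hat\sigma^2\xrightarrow{p}1$. So the expression under the root in $t$ equals $V+o_p(P\varrho)$.

This proves the claim under the null. Under an alternative, the numerator is shifted by a term of exact order $P$, which dominates $\sqrt{P\varrho}$. ∎

## C Appendix: proofs related to case $\tau\ge1$

A non-negative quadratic form $Q$ in centered normal variables with $EQ=1$ satisfies $Ee^{-sQ}\le(1+2s)^{-1/2}$. Such forms are therefore uniformly bounded away from zero in probability.

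**Proof of Theorem 4.** Apply Lemma 3(c) with $A=A_*=B$ and $L=0$. On $\{\|GB\|_F\le T\}$ its left side is at most $o(1)$, while its right side is at least $c\tau_R+o_p(1)$. So this event has vanishing probability for every $T$. Thus $\|GB\|_F\xrightarrow{p}\infty$, and the first claim follows from (2).

Next, $Ga=a-GBu$, and by (1) the matrix $GB$ is a function of the $v_t$. A linear combination with a unit coefficient vector of independent variables whose densities are bounded by $C$ has density bounded by $\sqrt2C$ (Rudelson and Vershynin, 2015, Theorem 1.2). For an independent standard normal vector $g$, it follows that
$$\Pr\{\|Ga\|\le T\,|\,v\}\le\tfrac43\Pr\{|g'Ga|\le2T\,|\,v\}\le\tfrac43E\Big[\min\Big(1,\frac{CT}{\|g'GB\|}\Big)\,\Big|\,v\Big].$$
The right side tends to zero in probability because $\|GB\|_F$ diverges. Apply (2). ∎

For Theorem 5, let $\omega=(\omega_0,\omega_-')'$ be a unit null vector of the $n\times(n+1)$ matrix $\mathcal M=(O_2'u,\ \Delta+N)$. Put $w=\omega_0a+O_1\omega_-$. Then $(I+\tilde B\Xi)w=\omega_0a$, so $(I+B\Xi)w$ is a multiple of $a$.

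Let $a_\perp$ be the component of $a$ orthogonal to the range of $B$, so that $\|a_\perp\|^2=var[u_t|v_t]$. Multiplying by $a_\perp'$ identifies the multiple and gives
$$Ga=\frac{w}{\alpha'\omega},\qquad\alpha=\frac{(a,O_1)'a_\perp}{\|a_\perp\|^2},\qquad\alpha_0=1,\quad\|\alpha\|\le C.$$
Furthermore $O_2'\Xi w=-\Delta\omega_-$, while $\eta=(I-O_2O_2')\Xi w$ is $\mathcal N(0,I-O_2O_2')$ and independent of $\omega$. By (2),
$$\overline{\hat u^2}=\frac{1+\|L(\eta-O_2\Delta\omega_-)\|^2}{(\alpha'\omega)^2}\,(1+o_p(1)).\tag{7}$$

The exact distribution of the IV estimator is classical (Phillips, 1980). We need a representation suited to large $n$. Set $s_0=0$, and on the unit sphere let $\mathcal B(dx)=\exp(-\frac12\sum_is_i^2x_i^2)\,dx$. Let $\mathcal T>0$ have density proportional to $e^{-t}\prod_{i\ge1}(1+t\tilde\lambda_i)$, and put $p_i=E[\mathcal T/(s_i^2+\mathcal T)]$.

**Lemma 6** *For even functions $f\ge0$, up to a normalizing constant,*
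$$Ef(\omega)\propto\iint f(x)\,|x'x^*|\,\Big(\sum_{i=0}^np_ix_i^{*2}\Big)\,\mathcal B(dx)\,\mathcal B(dx^*).$$

**Proof.** Define the vector $\mathfrak c$ of signed maximal minors by $x'\mathfrak c=\det\binom{x'}{\mathcal M}$, so that $\mathfrak c=\pm\|\mathfrak c\|\omega$. For a unit vector $x$, the quantity $|x'\mathfrak c|$ is the absolute determinant of $\mathcal M$ restricted to $x^\perp$. It is independent of $\mathcal Mx\sim\mathcal N(\Delta x_-,I)$.

The weighted Kac–Rice formula (Azaïs and Wschebor, 2009, chapter 6) equates the expected sum of a weight over the zeros of a field with an integral. The integrand is the field's density at zero times the conditional expectation of the weight multiplied by the absolute Jacobian. Apply it to $x\mapsto\mathcal Mx$ on the sphere, whose zeros are $\pm\omega$, with weight $f(x)|x'\mathfrak c|^j$. For $j=0,1$ it reads
$$2E[f(\omega)\|\mathfrak c\|^j]=(2\pi)^{-n/2}\int f(x)\,E|x'\mathfrak c|^{1+j}\,\mathcal B(dx).\tag{8}$$
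The case $j=0$ expresses the law of $\omega$ through $E|x'\mathfrak c|=E[|x'\omega|\,\|\mathfrak c\|]$. The case $j=1$ shows that this expectation is proportional to $\int|x'x^*|\,E(\mathfrak c'x^*)^2\,\mathcal B(dx^*)$.

It remains to compute $E[\mathfrak c\mathfrak c']$. For $i\ge1$, changing the signs of row $i$ and column $i$ preserves the law of $\mathcal M$ and changes the sign of $\mathfrak c_i$ only. So $E[\mathfrak c\mathfrak c']$ is diagonal. Expanding in principal minors of $N$,
$$E\mathfrak c_0^2=\sum_{\mathcal S}|\mathcal S|!\prod_{j\notin\mathcal S}s_j^2=\int_0^\infty e^{-t}\prod_{j\ge1}(s_j^2+t)\,dt .$$
The moment $E\mathfrak c_i^2$ is the same expression with $s_i$ replaced by zero. Hence $E\mathfrak c_i^2/E\mathfrak c_0^2=p_i$. ∎

**Proof of Theorem 5.** In each part we represent the law of $\omega$ by reweighting a Gaussian reference law. The weight $\Psi$ will be uniformly integrable with mean bounded away from zero. Terms that are $o_p(1)$ under the reference law then remain so after reweighting.

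(a) Restrict both integrals in Lemma 6 to the hemisphere $x_0>0$, where $dx=dx_-/x_0$. Let $g,g^*\sim\mathcal N(0,\Delta^{-2})$ be independent. Put $\chi=(1-\|g\|^2)/\delta_R$, and define $\chi^*$ similarly. Then $(\omega_0^2/\delta_R,\omega_-)$ has the law of $(\chi,g)$ reweighted by
$$\Psi=1\{\chi,\chi^*>0\}\left|1+\frac{g'g^*/\delta_R}{\sqrt{\chi\chi^*}}\right|\Big(\chi^*+\delta_R^{-1}\sum_{i\ge1}p_ig_i^{*2}\Big).$$
Since $\max_i\tilde\lambda_i/\delta_R\to0$, Lyapunov's theorem shows that $(\chi,\chi^*,g'g^*/\delta_R)$ converges to independent $\mathcal N(\kappa,2)$, $\mathcal N(\kappa,2)$ and $\mathcal N(0,1)$ variables. All its moments are bounded.

Up to a constant, the log-density of $\delta_R\mathcal T$ at $s$ is
$$-s/\delta_R+\sum_i\log(1+s\tilde\lambda_i/\delta_R)\to-\kappa s-s^2/2.$$
These functions are concave, which supplies an exponential envelope. So $\delta_R\mathcal T$ is uniformly integrable and its mean tends to $e_\kappa$. Consequently
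$$\delta_R^{-1}\sum_{i\ge1}p_i\tilde\lambda_i=E\Big[\delta_R\mathcal T\sum_i\frac{\tilde\lambda_i^2/\delta_R^2}{1+\mathcal T\tilde\lambda_i}\Big]\to e_\kappa .$$
The variance of $\delta_R^{-1}\sum_{i\ge1}p_ig_i^{*2}$ is $O(\max_i\tilde\lambda_i/\delta_R)$. This sum therefore converges in probability to $e_\kappa$, with bounded moments.

Split the indices into four groups, each having $\sum\tilde\lambda_i^2/\delta_R^2\ge\frac15$. The characteristic function of $\chi$ then has modulus
$$\prod_i(1+4t^2\tilde\lambda_i^2/\delta_R^2)^{-1/4}\le(1+4t^2/5)^{-1}.$$
So $\chi$ has a uniformly bounded density, and $|\chi\chi^*|^{-1/2}$ has bounded moments of every order below two. By Hölder's inequality $E\Psi^{3/2}\le C$.

We may thus pass to the limit in the weighted law, which gives $\omega_0^2/\delta_R\xrightarrow{d}\mathcal X_\kappa$. Under the reference law $\eta-O_2\Delta g$ is standard normal, so the numerator of (7) tends to $1+h$. Finally, $\alpha_-'g=O_p(m^{-1/2})$ is negligible relative to $\omega_0$, which is of exact order $m^{-1/4}$.

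(b) Let $\vartheta>0$ solve $\sum_{i\ge1}(s_i^2+\vartheta)^{-1}=1$. Then $\vartheta\le n$ and $\sum\tilde\lambda_i-1\le\vartheta\sum\tilde\lambda_i^2$, so $\vartheta$ is of exact order $m$. For $i\ge0$ put $\mu_i=(s_i^2+\vartheta)^{-1}\le C/m$.

Let $g_i=\sqrt{\mu_i}\,\mathcal Z_i$ with independent standard normal $\mathcal Z_i$, and let $x=g/\|g\|$. Then $\|g\|^2=1+O_p(m^{-1/2})$. At least $cm$ of the $\mu_i$ exceed $1/(2n)$, so each negative moment of $\|g\|$ is eventually bounded.

The density of $x$ is proportional to $(\sum x_i^2/\mu_i)^{-(n+1)/2}$. As in the sampler of Kent, Ganeiber and Mardia (2018), the density of $\mathcal B$ relative to this law is proportional to
$$\psi=(Qe^{1-Q})^{(n+1)/2}\le1,\qquad Q=\frac{\sum\mathcal Z_i^2}{(n+1)\|g\|^2}=1+O_p(m^{-1/2}).$$
With stars denoting an independent copy, Lemma 6 gives the weight
$$\Psi=\psi\psi^*\sqrt m\,|x'x^*|\,\frac{\sum p_ix_i^{*2}}{\sum p_i\mu_i}.$$
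Its second moment is bounded. It is also bounded away from zero in probability. Indeed, $\log\psi=O_p(1)$, the variable $\sqrt m\,g'g^*$ is asymptotically normal with variance of exact order one, and the last factor is a normalized quadratic form divided by $\|g^*\|^2$.

Now resample the single component of $(\mathcal Z_i)$ along the vector $(\alpha_i\sqrt{\mu_i})$. This changes $\|g\|^2$, $Q$ and $g'g^*$ by $O_p(1/m)$. It therefore changes $\log\psi$ and $\sqrt m\,x'x^*$ by $O_p(m^{-1/2})$. So $\Psi$ is within $o(1)$ in mean of a weight that is independent of $\alpha'g$. It follows that
$$\alpha'\omega\Big/\Big(\sum_i\alpha_i^2\mu_i\Big)^{1/2}$$
is asymptotically standard normal, up to the irrelevant sign of $\omega$.

The vector $\eta-O_2\Delta g_-$ is normal with variance at most $I$. Hence $\|L(\eta-O_2\Delta g_-)\|^2$ has mean $h_R^*\le\sum h_i$ and vanishing variance. The claim follows from (7) with
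$$c_R=\frac{\sigma^2(1+h_R^*)}{\sum_{i\ge0}\alpha_i^2\mu_i}.\tag{9}$$
The denominator lies between $1/\vartheta$ and $C/\vartheta$. ∎

**Proof of Theorem 6.** *The priors.* Let the reduced form errors $(u_t+v_t'\beta,v_t')'$ be $\mathcal N(0,I)$, so that $\sigma^2=1+\|\beta\|^2$. In this proof $O_1$ and $O_2$ are independent Haar orthogonal $m\times m$ matrices, and $e_1$ is the first coordinate vector. Put
$$z=\tau^{-1/2}<1,\qquad s_1=m^{1/6},\qquad\Delta=\operatorname{diag}(s_1,z\sqrt m,\dots,z\sqrt m).$$
Under both priors $(Z'Z)^{1/2}\Pi=O_1\Delta O_2'$, which gives the stated $\tau_R$ and $\lambda_1$ for large $m$. Take $\beta=0$ under the first prior and $\beta=bO_2e_1$ under the second.

The residuals $M_Z(y,X)$ have the same law under both priors and are independent of the remaining statistics. These are
$$(Z'Z)^{-1/2}Z'X=O_1(\Delta+N)O_2',\qquad(Z'Z)^{-1/2}Z'y=g\quad\text{or}\quad g+bs_1O_1e_1,$$
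where $N$ and $g$ are independent and standard normal.

*Random signs.* Write the singular value decomposition $\Delta+N=U_1\Lambda U_2'$, and put $f=U_1'e_1$. Let $\mathcal E$ be diagonal with independent random signs. Replacing $O_j$ by $O_jU_j\mathcal EU_j'$ for $j=1,2$ preserves the joint law of $(N,O_1,O_2)$. It leaves the first statistic unchanged and turns $O_1e_1$ into $O_1U_1\mathcal Ef$.

Conditionally on $(N,O_1,O_2)$, the chi-square divergence of the law of $g+bs_1O_1U_1\mathcal Ef$ from that of $g$ equals
$$\prod_j\cosh(b^2s_1^2f_j^2)-1\le\exp\big(b^4m^{2/3}\max_jf_j^2/2\big)-1 .$$
It therefore suffices to show that $\max_jf_j^2=O_p(m^{-3/4})$.

*The singular vectors.* Let
$$\mathcal H=\frac1{\sqrt m}\begin{pmatrix}0&\Delta+N\\(\Delta+N)'&0\end{pmatrix},\qquad F=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Let $\mathcal G(w)$ be the $2\times2$ block of $(\mathcal H-wI)^{-1}$ at indices $1$ and $m+1$. Let $\mathcal G_0(w)$ be the same block when $s_1$ is replaced by $z\sqrt m$.

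We use the local law of Cipolloni, Erdős and Schröder (2021, Theorem 3.1). For fixed $0<z<1$, $\epsilon>0$ and $D>0$, it states that with probability at least $1-m^{-D}$ for large $m$,
$$\|\mathcal G_0(w)-(zF-\varpi I)^{-1}\|\le Cm^\epsilon\left((m\operatorname{Im}w)^{-1/2}+(m\operatorname{Im}w)^{-1}\right).$$
Here $\varpi$ solves $\varpi-w=\varpi/(z^2-\varpi^2)$ with $\operatorname{Im}\varpi>\operatorname{Im}w>0$. By a polynomial grid and the Lipschitz continuity of resolvents, the error is $o_p(1)$ uniformly over $\operatorname{Re}w\in[0,4]$ and $\operatorname{Im}w=m^{-3/4}$.

Taking imaginary parts in the equation for $\varpi$ gives
$$\tfrac12\left(|z-\varpi|^{-2}+|z+\varpi|^{-2}\right)<1 .$$
Hence $|\varpi-w|\le1$ and $|\varpi|\ge1-z>0$. This is where $\tau>1$ is needed. By the Schur complement formula,
$$\mathcal G(w)^{-1}=\mathcal G_0(w)^{-1}+(s_1/\sqrt m-z)F=-\varpi I+o_p(1),$$
so $\|\mathcal G(w)\|=O_p(1)$ uniformly over the same range.

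Finally, $\|\mathcal H\|\le4$ with probability approaching one. The spectral decomposition of $\mathcal H$ then gives, uniformly in $j$,
$$f_j^2/2\le m^{-3/4}\operatorname{Im}\mathcal G_{11}\big(\Lambda_{jj}/\sqrt m+\mathrm i\,m^{-3/4}\big)=O_p(m^{-3/4}).\qquad∎$$
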